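# The Price of a Tight Brake: Regret versus Stopping-Time Tails in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed confidence algorithm samples arms until it can name the best one. Balagopalan et al. (2025) showed that standard algorithms may never stop, and they built algorithms whose stopping time has an exponential tail. Those algorithms keep retesting arms that already look bad. We ask how much retesting is necessary. First, we show that every algorithm with an exponential tail squares the regret on some instances, up to logarithmic factors. Second, we determine the best tail guarantee compatible with near-optimal regret. At a fixed confidence level it is $\exp(-\Theta(\sqrt{T\ln\ln T}/(G\ln K)))$, where $K$ is the number of arms and $G$ is the sum of the inverse gaps. More generally, if a pull costs its gap to the power $p<2$, the optimal power of $T$ is $1-p/2$. Third, we show that a finite $q$-th moment of the stopping time forces $(4q-o(1))\ln(1/\varepsilon)/g^2$ pulls of an arm with gap $g$ when the top two arms are $\varepsilon$ apart. LUCB attains this constant, and we find its exact polynomial tail.

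## 1 Introduction

In best arm identification with fixed confidence, a learner experiments with several arms and decides for itself when to finish. Balagopalan et al. (2025) observed that the usual guarantees say little about the upper tail of this stopping time. They proved that Successive Elimination and KL-LUCB can run forever. They then gave two remedies, FC-DSH and BrakeBooster, which have exponential tails and lose only logarithmic factors in sample complexity.

Sample complexity counts every pull equally. In a clinical trial or an A/B test, however, a main reason to eliminate a bad arm is to stop giving it to people. Both remedies restart repeatedly, and every restart brings the bad arms back. This raises the following question.

> *If an algorithm must be sparing with bad arms, how light can the tail of its stopping time be?*

Our contributions are as follows.

- **Every tail guarantee is paid for in pulls of bad arms.** Suppose the top two arms are $\varepsilon$ apart. An exponential tail forces $\tilde\Omega(\varepsilon^{-2})$ pulls of every other arm, although regret $\tilde O(\varepsilon^{-1})$ is achievable. At the other extreme, an algorithm whose pulls of a bad arm stay bounded as $\varepsilon\to0$ must sometimes run forever.
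- **The optimal tail under near-optimal regret.** Our algorithm, Successive Suspension, has near-optimal expected sample complexity, near-optimal expected regret, and a stretched-exponential tail. A lower bound matches its exponent up to a constant, including the factors in $\ln K$ and $\ln\ln T$. Both results extend to a family of costs that includes samples and regret.
- **The exact price of a finite moment.** We prove a lower bound of Lai–Robbins type and show that LUCB attains its constant. We also determine the tail of LUCB. Balagopalan et al. left open whether LUCB1 has a polynomial or an exponential tail; it is polynomial exactly when two arms have equal means.

**Table 1.** Comparison of algorithms. The last two columns describe typical runs as the top gap $\varepsilon$ tends to zero with the other arms fixed.

| Algorithm | Worst-case $\mathbb P(\tau>T)$ | Pulls of a bad arm | Regret |
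|---|---|---|---|
| Successive Elimination | does not tend to $0$ | $O(1)$ | $\tilde O(\varepsilon^{-1})$ |
| LUCB with exploration rate $q\ln t$ | $T^{-q+o(1)}$ | $\Theta(\ln(1/\varepsilon))$ | $\tilde O(\varepsilon^{-1})$ |
| Successive Suspension, $p=1$ (this work) | $\exp(-\tilde\Omega(\sqrt T))$ | $\tilde O(\varepsilon^{-1})$ | $\tilde O(\varepsilon^{-1})$ |
| FC-DSH, BrakeBooster | $\exp(-\tilde\Omega(T))$ | $\tilde\Omega(\varepsilon^{-2})$ | $\tilde\Omega(\varepsilon^{-2})$ |

## 2 Problem Definition and Preliminaries

There are $K\ge2$ independent arms. The $n$-th pull of arm $i$ returns $X_{i,n}$. These rewards are i.i.d. and 1-sub-Gaussian with mean $\mu_i$, and $\hat\mu_{i,n}$ is the average of the first $n$. An *instance* has a unique best arm. Outside explicit constructions, we order the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$ and write $\Delta_i=\mu_1-\mu_i$. Gaussian arms always have unit variance.

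An algorithm, possibly randomized, stops after $\tau\le\infty$ pulls and outputs an arm $J$. It pulls arm $i$ a total of $N_i$ times, and $N_i(T)$ times within the first $T$ steps.

**Definition 2.1** (Balagopalan et al., 2025). An algorithm is *$\delta$-correct* if $\mathbb P(\tau<\infty,\,J\ne1)\le\delta$ on every instance. It has an *exponential stopping tail* on an instance if, for some $\kappa$ and all large $T$, we have $\mathbb P(\tau\ge T)\le\exp(-T/(\kappa\,\mathrm{polylog}\,T))$.

Our lower bounds take $K\ge3$ and start from the Gaussian mean vector

$$\lambda=(\theta,\ \theta,\ \theta-g_3,\ \dots,\ \theta-g_K),\qquad g_a>0 .$$

We perturb it in two ways.

- The instance $\lambda^\varepsilon$ raises arm 1 to $\theta+\varepsilon$. It is hard, and the arms $a\ge3$ are plainly bad.
- The instance $\mu^{a,\eta}$ raises arm $a\ge3$ to $\theta+\eta$. It is easy, unless the algorithm overlooks arm $a$ and tries to separate arms 1 and 2.

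A light tail on the second instance forces pulls of arm $a$ on the first. Proofs are in the appendix.

**Theorem 2.2** (Pulls forced by a tail). *Consider a $\delta$-correct algorithm. Suppose that on $\mu^{a,\eta}$ it satisfies $\mathbb P(\tau>T)\le e^{-F(T)}$ for all large $T$, where $F(T)\to\infty$. Let $\gamma\in(0,1)$, and let $T_\varepsilon\to\infty$ be integers with $\varepsilon^2T_\varepsilon\to0$. Then*

$$\liminf_{\varepsilon\to0}\ \mathbb P_{\lambda^\varepsilon}\!\left(N_a>\frac{2\gamma F(T_\varepsilon)}{(g_a+\eta)^2}\right)\ge1-2\delta .$$

**Corollary 2.3.** *Consider a $\delta$-correct algorithm and an arm $a\ge3$. If a hypothesis below holds on every Gaussian instance, its conclusion holds on $\lambda^\varepsilon$ with probability at least $1-2\delta-o(1)$ as $\varepsilon\to0$.*

1. *If $\tau<\infty$ almost surely, then $N_a>n$, for any fixed $n$.*
2. *If $\mathbb E[\tau^q]<\infty$, where $q>0$, then $N_a>\gamma\cdot4q\ln(1/\varepsilon)/g_a^2$, for any fixed $\gamma<1$.*
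3. *If the algorithm has an exponential stopping tail, then $N_a>\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$.*

Part 1 explains why Successive Elimination (Even-Dar et al., 2006) can run forever. Its standard analysis bounds $N_a$, with probability $1-\delta$, by a function of $\Delta_a$, $K$ and $\delta$ alone. For $\delta<1/3$, every algorithm with such a guarantee fails to stop with positive probability on some instance.

Part 3 rules out a version of BrakeBooster that preserves regret. Successive Elimination typically has regret $\tilde O(\varepsilon^{-1})$ on $\lambda^\varepsilon$, and any exponential-tailed replacement has regret $\tilde\Omega(\varepsilon^{-2})$.

To study the range between these extremes, fix $p\in[0,2)$ and put $\alpha=1-p/2$. Define the *cost* and two complexities by

$$C_p=\sum_{i\ge2}\Delta_i^pN_i,\qquad G_1=\sum_{i\ge2}\Delta_i^{-2\alpha},\qquad G_2=\max_{i\ge2}\,i\,\Delta_i^{-2\alpha}.$$

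Thus $C_0$ counts suboptimal pulls and $C_1$ is the regret. With $H_1=\sum_{i\ge2}\Delta_i^{-2}$, we have

$$G_2/2\le G_1\le G_2\ln K,\qquad H_1^{\alpha}\le G_1,\qquad H_1\le\Delta_2^{-p}G_1. \tag{1}$$

On Gaussian instances, a $\delta$-correct algorithm that stops almost surely has $\mathbb E N_i\ge2\Delta_i^{-2}\ln\frac1{2.4\delta}$ (Kaufmann et al., 2016). The benchmark for $C_p$ is therefore $G_1\ln(1/\delta)$. We allow the customary extra logarithms through

$$L(x)=\ln\frac{2K\log_2(2x)}{\delta},\qquad x\ge1 .$$

**Definition 2.4** (Frugality). An algorithm is *$(p,A)$-frugal* if $\mathbb P\big(C_p\le A\,G_1L(H_1)\big)\ge1/2$ on every Gaussian instance with means in $[0,1]$.

Frugality constrains only the median cost, yet it limits the whole tail of $\tau$.

**Theorem 2.5** (Lower bound). *For each $K\ge3$ and $p\in[0,2)$, there are $K-2$ Gaussian instances with means in $[0,1]$ for which the following holds. Let $\delta\le1/64$ and $\ell=\ln(1/\delta)$, and take any $\delta$-correct, $(p,A)$-frugal algorithm.*

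1. *For every integer $T\ge(7K^2)^{1/\alpha}\ell$, one of the instances has*
$$\mathbb P(\tau>T)\ge\delta^2\exp\left(-1152A\,\frac{(T/\ell)^\alpha L(T)}{G_1\ln K}\right).$$
2. *One of the instances has, for infinitely many integers $T$,*
$$\mathbb P(\tau>T)\ge\exp\left(-500A\,\frac{T^\alpha L(T)^{1-\alpha}}{G_1\ln K}\right).$$

*In each case, $G_1$ is the complexity of that instance.*

**Remark 2.6.** This is a worst-case bound. Its instances have two tied runners-up, as do the examples of Balagopalan et al. The conclusion is not special to one gap profile: without the factor $\ln K$, and with a profile-dependent threshold on $T$, the proof works for any $g_3,\dots,g_K\in(0,1/2]$.

The next section shows that a frugal algorithm can reach this tail while keeping a near-optimal sample complexity.

## 3 Successive Suspension

Successive Suspension works in phases $m=1,2,\dots$ with parameters

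$$T_m=2^m,\qquad L_m=L(T_m),\qquad \beta_m=\frac{160L_m}{\alpha},\qquad b_m=\frac{T_m^\alpha L_m^{1-\alpha}}{32\ln K}.$$

Each phase is an elimination race that begins with all arms active. To *read* $X_{i,n}$ means to look it up if it has been observed, and to pull arm $i$ otherwise. No reward is discarded.

> **Algorithm 1: Successive Suspension**
>
> **Input:** $K$ arms, $\delta\in(0,1)$, $p\in[0,2)$.
>
> For $m=1,2,\dots$:
>
> 1. Set $\mathcal A=[K]$, $n=0$ and $t=0$.
> 2. While $t+|\mathcal A|\le T_m$, play the following round.
>    - Increase $n$ by 1 and $t$ by $|\mathcal A|$. Read $X_{i,n}$ for every $i\in\mathcal A$.
>    - While $|\mathcal A|>1$ and test (2) holds, remove from $\mathcal A$ an arm with the smallest $\hat\mu_{i,n}$.
>    - If $|\mathcal A|=1$, stop and output the remaining arm.

Let $D=\max_{i\in\mathcal A}\hat\mu_{i,n}-\min_{i\in\mathcal A}\hat\mu_{i,n}$, recomputed after each removal. The test is

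$$nD^2\ge\beta_m\qquad\text{and}\qquad nD^p\ge b_m/|\mathcal A| . \tag{2}$$

The first condition is the usual demand for statistical evidence. The second keeps the last-placed arm active until its empirical cost $nD^p$ has used up an allowance. Allowances grow from phase to phase, so a removal is only a suspension. Their total is of order $T_m^\alpha L_m^{1-\alpha}$. This is the cost that a frugal algorithm may spend anyway when two close arms need $T_m$ pulls to be separated.

In this section and Appendix B, we assume $\Delta_K\le1$, and $O(\cdot)$ hides constants depending only on $p$.

**Theorem 3.1** (Correctness). *Successive Suspension is $\delta$-correct.*

**Theorem 3.2** (Stopping tail). *There is $T_\delta=O(H_1L(H_1))$ such that, for all $T\ge T_\delta$,*

$$\mathbb P(\tau\ge T)\le\delta\exp\left(-\frac{T^\alpha L(T)^{1-\alpha}}{4096\,G_2\ln K}\right).$$

**Theorem 3.3** (Expected time and cost). *Successive Suspension satisfies*

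$$\mathbb E[\tau]=O(H_1L(H_1)),\qquad \mathbb E[C_p]=O(G_1L(H_1)).$$

*In particular, it is $(p,O(1))$-frugal.*

Since $G_2\le2G_1$, Theorem 2.5(2) shows that the exponent in Theorem 3.2 cannot be improved by more than a constant factor. Theorem 2.5(1) matches it at every $T$ in their common range for which $\delta\le1/(2K\log_2(2T))$, because then $L(T)\le2\ell$.

For $p=1$, the optimal guarantee is therefore

$$\exp\left(-\Theta\left(\frac{\sqrt{T\,L(T)}}{\ln K\,\sum_{i\ge2}\Delta_i^{-1}}\right)\right).$$

For $p=0$, we recover the exponential rate of FC-DSH.

**Proof idea.** Suppose the best arm is removed in round $n$, with $k$ arms active and all estimation errors at most $\sigma$. The best arm is in last place, so $\Delta_k\le2\sigma$. It has used its allowance, so $n(2\sigma)^p\ge b_m/k$. Together these give

$$4n\sigma^2\ge b_m\Delta_k^{2\alpha}/k\ge b_m/G_2 ,$$

which is a large deviation whatever the value of $n$.

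The expected cost needs a further step. After a wrong removal, the algorithm may spend an entire phase on suboptimal arms. We show that all surviving arms then have small gaps, so even such a phase costs only $T_m^\alpha$ times a factor with bounded second moment.

## 4 LUCB: The exact price of a finite moment

We now turn to algorithms that pull bad arms only logarithmically often. Fix $q>0$ and a positive nondecreasing function $f(t)=q\ln t+O(1)$.

LUCB (Kalyanakrishnan et al., 2012) first pulls every arm once. At each *decision time* $t=K,K+2,\dots$, it gives arm $i$ a confidence interval of radius $w_i=\sqrt{2f(t)/N_i(t)}$ around its average. The *leader* has the highest average. The *challenger* has the highest upper bound among the other arms. If the leader's lower bound exceeds the challenger's upper bound, the algorithm outputs the leader. Otherwise it pulls both.

We call this algorithm $\mathrm{LUCB}_q$ when $f$ is large enough that, with probability at least $1-\delta$,

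$$|\hat\mu_{i,n}-\mu_i|\le\sqrt{2f(t)/n}\quad\text{for all arms } i,\text{ decision times } t,\text{ and } n\le t. \tag{3}$$

This makes it $\delta$-correct, and such an $f$ exists for every $q>0$. LUCB1, with zero tolerance and rescaled to 1-sub-Gaussian rewards, is the case $q=4$.

**Theorem 4.1** (Exact tail). *Run $\mathrm{LUCB}_q$ on a fixed Gaussian instance. If all means are distinct, then $\mathbb P(\tau>T)\le e^{-\Omega(T)}$. Otherwise, let $r$ be the number of arms strictly above the highest repeated mean. Then, as $T\to\infty$,*

$$\mathbb P(\tau>T)=T^{-qr}\,e^{-\Theta(\sqrt{\ln T})},$$

*so $\mathbb E[\tau^s]<\infty$ if and only if $s\le qr$. In both cases, $\mathbb E[\tau^q]<\infty$.*

Balagopalan et al. (Appendix D.3) could not identify the tail of LUCB1 from simulations on the instance $(1,0.6,0.6,0.6)$. With LUCB1's own stopping rule, the tail on that instance is $T^{-4+o(1)}$.

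**Theorem 4.2** (Optimal constant). *For $\mathrm{LUCB}_q$, every $a\ge3$ and every $\gamma>1$,*

$$\lim_{\varepsilon\to0}\ \mathbb P_{\lambda^\varepsilon}\!\left(N_a\le\gamma\,\frac{4q\ln(1/\varepsilon)}{g_a^2}\right)=1 .$$

Hence the constant $4q$ in Corollary 2.3(2) is exact. For $q=1$, the bound equals the Lai–Robbins (1985) quantity $2\ln T/g_a^2$ at the horizon $T=\varepsilon^{-2}$. Here it follows from correctness and a finite expected stopping time, with no assumption about regret.

## 5 Related Work

**Stopping-time tails.** The closest work is Balagopalan et al. (2025). We take from it the notion of an exponential stopping tail and the idea of trapping an algorithm between tied suboptimal arms. Its lower bounds concern two particular algorithms, and it does not consider regret.

Kalyanakrishnan et al. (2012) gave a polynomial upper bound for LUCB1. Jun and Nowak (2016) stated a tail exponential in $\sqrt T$, whose proof Balagopalan et al. question. Chen and Li (2015) obtain finite expected time by parallel simulation. More recently, Balagopalan et al. (2026) convert fixed confidence algorithms into fixed budget ones. Nguyen and Dam (2026) prove stopping bounds for a top-two rule and identify tied means as an obstacle to one proof technique. We know of no earlier lower bound on the stopping tail that applies to all low-regret algorithms.

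**Regret and identification.** At a fixed horizon, low regret limits identification accuracy (Bubeck et al., 2009; Zhong et al., 2023). At fixed confidence, Degenne et al. (2019) and Yang et al. (2026) study regret together with sample complexity. The impossibility result of Yang et al. concerns $\mathbb E[\tau]$ when the exact regret constant is attained as $\delta\to0$. Ours concerns the tail and persists under any constant-factor slack.

**Tails of the regret.** Fan and Glynn (2021) use a change of measure to show that optimized regret minimizers have polynomial regret tails, with exponents that count the better arms. Theorems 2.2 and 4.1 adapt this reasoning to stopping times. Simchi-Levi et al. (2023) characterize the trade-off between expected regret and its tail, and they obtain stretched-exponential rates by enlarging confidence radii. In those papers the horizon is external, and two arms suffice for the conflict. Our horizon is chosen by the algorithm, and the conflict needs three arms.

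**Other borrowed ideas.** The allowance $b_m/|\mathcal A|$ follows the schedule of Successive Rejects (Audibert et al., 2010). For $p=1$, the second condition in (2) compares cumulative sums, as in Paulson (1964). The flipped instances behind the factor $\ln K$ follow Carpentier and Locatelli (2016). The summability argument behind $\ln\ln T$ is in the tradition of Farrell (1964).

## 6 Conclusion

An exponential stopping tail costs little in samples, but it can square the regret. We found the best tail guarantee for every power cost with $p<2$, and the exact number of bad pulls that a finite moment requires.

Three questions remain. First, our constants in the stretched-exponential exponent are far apart. Second, Theorem 2.5 is a worst-case result, and a frontier for each instance would have to reflect the distances between suboptimal arms. Third, we have not tested Successive Suspension empirically, and its thresholds were chosen for ease of proof.

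# Appendix

## A Lower bounds

A *$T$-event* is an event determined by the algorithm's random seed and its first $\min(T,\tau)$ pulls.

**Lemma A.1.** *Let $\nu,\nu'$ be Gaussian mean vectors. Let $E$ be a $T$-event on which $N_i(T)\le n_i$ for all $i$, and put $V=\sum_in_i(\nu_i-\nu_i')^2$. Then, for every $s>1$,*

$$\mathbb P_\nu(E)^{s/(s-1)}\le e^{sV/2}\,\mathbb P_{\nu'}(E),\qquad |\mathbb P_\nu(E)-\mathbb P_{\nu'}(E)|\le\sqrt V/2 .$$

*Proof.* The event $E$ is a function of the seed and the first $\lfloor n_i\rfloor$ rewards of each arm $i$. Indeed, we can simulate $T$ steps and declare that $E$ fails if any further reward is requested.

The likelihood ratio $\Lambda=d\mathbb P_\nu/d\mathbb P_{\nu'}$ of these rewards satisfies $\mathbb E_{\nu'}[\Lambda^s]\le e^{s(s-1)V/2}$. Hölder's inequality applied to $\mathbb E_{\nu'}[\mathbf 1_E\Lambda]$ gives the first claim. The KL divergence is at most $V/2$, so Pinsker's inequality gives the second. ∎

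**Lemma A.2.** *A $\delta$-correct algorithm has $\mathbb P_\lambda(\tau<\infty)\le2\delta$.*

*Proof.* We have $\mathbb P_{\lambda^\varepsilon}(\tau\le T,\,J\ne1)\le\delta$. Let $\varepsilon\to0$ using Lemma A.1, and then let $T\to\infty$. This gives $\mathbb P_\lambda(\tau<\infty,\,J\ne1)\le\delta$. Raising arm 2 instead gives the same bound for $J\ne2$. The two events cover $\{\tau<\infty\}$. ∎

### A.1 Proof of Theorem 2.2 and Corollary 2.3

Write $T=T_\varepsilon$ and $n=2\gamma F(T)/(g_a+\eta)^2$. Let $E=\{\tau>T,\ N_a(T)\le n\}$ and fix $s\in(1,1/\gamma)$. Lemma A.1, applied to $\lambda$ and $\mu^{a,\eta}$ with $V=2\gamma F(T)$, gives

$$\mathbb P_\lambda(E)^{s/(s-1)}\le e^{-(1-s\gamma)F(T)}\to0 .$$

By Lemma A.2, $\mathbb P_\lambda(N_a(T)>n)\ge1-2\delta-o(1)$. Passing to $\lambda^\varepsilon$ changes this probability by at most $\varepsilon\sqrt T/2\to0$. This proves the theorem.

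For the corollary, take $T_\varepsilon=\lfloor\varepsilon^{-2}/\ln(1/\varepsilon)\rfloor$ and choose $F$ as follows.

1. Use $F(T)=\min\{T,\,-\ln\mathbb P_{\mu^{a,\eta}}(\tau>T)\}$.
2. By Markov's inequality, we may use $F(T)=q\ln T-O(1)$, so $F(T_\varepsilon)=(2q+o(1))\ln(1/\varepsilon)$. Apply the theorem with a small $\eta$ and a constant in $(\gamma,1)$ in place of $\gamma$.
3. Use $F(T)=T/(\kappa\,\mathrm{polylog}\,T)$. ∎

### A.2 Proof of Theorem 2.5

Let $\theta=1/2$ and $g_a\in(0,1/2]$. Write $\mu^a=\mu^{a,g_a}$ and $S=\sum_{a\ge3}g_a^{-2\alpha}$. Let $\omega_3,\dots,\omega_K$ be positive weights summing to 1.

**Lemma A.3.** *Suppose that $\varepsilon^{-2\alpha}\ge S$, and that a $(p,A)$-frugal algorithm has $\mathbb P_{\lambda^\varepsilon}(\tau\le T)\le1/4$. Then, for some $a\ge3$,*

$$\mathbb P_{\mu^a}(\tau>T)\ge\frac1{64}\exp\Big(-T\varepsilon^2-16A\,\omega_ag_a^{2\alpha}\,\varepsilon^{-2\alpha}L(2\varepsilon^{-2})\Big).$$

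*Proof.* The first hypothesis gives $\varepsilon\le\min_ag_a$, so $\lambda^\varepsilon$ has means in $[0,1]$. This instance has $G_1\le2\varepsilon^{-2\alpha}$ and, by (1), $H_1\le2\varepsilon^{-2}$. Put $\Gamma=2A\varepsilon^{-2\alpha}L(2\varepsilon^{-2})$. By frugality, the $T$-event

$$E=\Big\{\tau>T,\ \ \sum_{a\ge3}g_a^pN_a(T)\le\Gamma\Big\}$$

has probability at least $1/4$ under $\lambda^\varepsilon$.

Let $E_a=E\cap\{g_a^pN_a(T)\le2\omega_a\Gamma\}$. On $E$, the arms that violate this last inequality have total weight at most $1/2$. Hence $\sum_a\omega_a\mathbb P_{\lambda^\varepsilon}(E_a)\ge1/8$, and some $a$ has $\mathbb P_{\lambda^\varepsilon}(E_a)\ge1/8$.

The vectors $\lambda^\varepsilon$ and $\mu^a$ differ by $\varepsilon$ on arm 1 and by $2g_a$ on arm $a$. Apply Lemma A.1 to $E_a$ with $s=2$ and $V=T\varepsilon^2+8\omega_ag_a^{2\alpha}\Gamma$. ∎

**The instances.** For $a=j+2$ with $1\le j\le K-2$, set

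$$g_a=\frac12\Big(\frac j{K-2}\Big)^{1/\alpha},\qquad \omega_a=\frac1{jh},\qquad h=\sum_{i=1}^{K-2}\frac1i\ \ge\ \frac{\ln K}2 .$$

Then $S\le7K^2$. In $\mu^a$, the $j+1$ arms before $a$ have gaps at least $g_a$, and each arm $b>a$ has gap at least $g_b$. Therefore

$$G_1(\mu^a)\le g_a^{-2\alpha}\Big(j+1+\sum_{i>j}\frac{j^2}{i^2}\Big)\le3j\,g_a^{-2\alpha}.$$

It follows that

$$\omega_ag_a^{2\alpha}\le\frac6{G_1(\mu^a)\ln K}. \tag{4}$$

**Part 1.** Take $\varepsilon^2=\ell/(6T)$. The assumption on $T$ gives $\varepsilon^{-2\alpha}\ge S$. By Lemmas A.1 and A.2,

$$\mathbb P_{\lambda^\varepsilon}(\tau\le T)^2\le e^{T\varepsilon^2}\cdot2\delta=2\delta^{5/6}\le1/16 .$$

So Lemma A.3 applies. The claim follows from (4) and the bounds

$$\tfrac1{64}e^{-T\varepsilon^2}\ge\delta^2,\qquad \varepsilon^{-2\alpha}\le6(T/\ell)^\alpha,\qquad L(2\varepsilon^{-2})\le L(3T)\le2L(T).$$

**Part 2.** Let $t_j=2^{j^2}$ and $\pi_j=\mathbb P_\lambda(t_{j-1}<\tau\le t_j)$. The $\pi_j$ are summable, so $\pi_j\le1/j$ for infinitely many $j$. For these $j$, put $\varepsilon_j^2=(\ln j)/(2t_j)$. Lemma A.2 and both parts of Lemma A.1 give

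$$\mathbb P_{\lambda^{\varepsilon_j}}(\tau\le t_j)\le2\delta+\tfrac12\varepsilon_j\sqrt{t_{j-1}}+\big(\pi_j\sqrt j\big)^{1/2}=2\delta+o(1).$$

So Lemma A.3 applies with $T=t_j$ for all large such $j$.

Since $L(t_j)\sim2\ln j$, eventually $\varepsilon_j^{-2}\le5t_j/L(t_j)$ and $L(2\varepsilon_j^{-2})\le L(t_j)$. By (4), some $a$ then satisfies

$$-\ln\mathbb P_{\mu^a}(\tau>t_j)\le480A\,\frac{t_j^\alpha L(t_j)^{1-\alpha}}{G_1(\mu^a)\ln K}+O(\ln j).$$

The last term is negligible, and one value of $a$ occurs infinitely often. ∎

For Remark 2.6, take $\omega_a=g_a^{-2\alpha}/S$. Since $G_1(\mu^a)\le2S$, inequality (4) is replaced by $\omega_ag_a^{2\alpha}\le2/G_1(\mu^a)$.

## B Successive Suspension

Each phase is a function of the reward table $(X_{i,n})$, so it is defined whether or not the algorithm reaches it. Let $M$ be the first phase that outputs an arm. When $M$ is finite, $\tau<2T_M$. Define

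$$Z_m=\max_{i\le K}\ \max_{n\le T_m}\ n(\hat\mu_{i,n}-\mu_i)^2 .$$

Cover the range of $n$ by the blocks $[2^{j-1},2^j]$ for $1\le j\le m$. The maximal inequality for sub-Gaussian sums, applied on each block, gives

$$\mathbb P(Z_m\ge z)\le2Km\,e^{-z/4}\le\delta\,e^{L_m-z/4}. \tag{5}$$

### B.1 Lemmas on a single phase

**Lemma B.1.** *If arm 1 is removed in phase $m$, then $4Z_m\ge\max\{\beta_m,\,b_m/G_2\}$. Moreover, every arm $j$ active at that moment has $\Delta_j^{2\alpha}\le4KZ_m/b_m$.*

*Proof.* Suppose the removal happens in round $n$ with $k$ active arms, and put $\sigma=\sqrt{Z_m/n}$. Every active $j$ satisfies

$$0\le\hat\mu_{j,n}-\hat\mu_{1,n}\le2\sigma-\Delta_j .$$

Hence $D\le2\sigma$ and $\Delta_j\le2\sigma$. The first condition in (2) gives $\beta_m\le4Z_m$. The second gives, for every active $j\ne1$,

$$b_m/k\le n(2\sigma)^p=4Z_m(2\sigma)^{-2\alpha}\le4Z_m\Delta_j^{-2\alpha}.$$

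This proves the last claim. Some active arm has index $j\ge k$, and for that arm $k\Delta_j^{-2\alpha}\le G_2$. Thus $b_m\le4Z_mG_2$. ∎

**Lemma B.2.** *For $i\ge2$, let $n_i$ be the number of rounds of phase $m$ that read both arm $i$ and arm 1. There are positive integers $k_i$ with $\sum_{i\ge2}1/k_i\le\ln K$ such that*

$$n_i\le1+\frac{\max\{16Z_m,\,4\beta_m\}}{\Delta_i^2}+\frac{4b_m}{k_i\Delta_i^p}.$$

*Proof.* Let $k_i=1+|\{j\ge2:n_j\ge n_i\}|$. The arm with the $j$-th largest $n_i$ has $k_i\ge j+1$, which bounds the sum.

Suppose $n_i\ge2$, and put $n=n_i-1$. At the end of round $n$, exactly $k_i$ arms are active, including arms 1 and $i$, and test (2) fails. If $n\Delta_i^2\le16Z_m$, we are done. Otherwise $D\ge\Delta_i-2\sqrt{Z_m/n}\ge\Delta_i/2$. The failure of (2) then gives $n\Delta_i^2<4\beta_m$ or $n\Delta_i^p<4b_m/k_i$. ∎

**Lemma B.3.** *If $T_m\ge18\beta_mH_1$ and $4Z_m<\max\{\beta_m,\,b_m/G_2\}$, then phase $m$ outputs arm 1.*

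*Proof.* By Lemma B.1, arm 1 is never removed. Every round reads at least one other arm, so the final value of $t$ is at most $2\sum_{i\ge2}n_i$.

We have $\max\{16Z_m,4\beta_m\}\le4\beta_m+4b_m/G_2$. Also $K-1\le H_1$, and $H_1/G_2\le\Delta_2^{-p}\ln K$ by (1). Lemma B.2 therefore yields

$$t+K\le(4+8\beta_m)H_1+16b_m\Delta_2^{-p}\ln K\le9\beta_mH_1+\frac{T_m}2\Big(\frac{L_m}{T_m\Delta_2^2}\Big)^{p/2}\le T_m .$$

So the phase does not end by exhausting its budget, and it must output arm 1. ∎

### B.2 Proof of Theorem 3.1

A wrong output in phase $m$ requires the removal of arm 1. By Lemma B.1, this implies $Z_m\ge40L_m$. By (5), the error probability is at most

$$\sum_{m\ge1}\delta e^{-9L_m}\le\delta\sum_{m\ge1}(m+1)^{-2}\le\delta.\qquad∎$$

### B.3 Proof of Theorem 3.2

Write $\bar L=L(H_1)$, and let $m_0$ be the first $m$ with $T_m\ge18\beta_mH_1$. Since $T_m/L_m$ is increasing, all later phases satisfy this inequality too. For $y\ge1$,

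$$L(yH_1)\le\bar L+\ln(1+\log_2y). \tag{6}$$

Hence a power of two in $[cH_1\bar L,\,2cH_1\bar L]$ satisfies the inequality once $c=c(p)$ is large enough. This shows that $T_{m_0}=O(H_1\bar L)$.

For $m\ge m_0$, Lemma B.3 and (5) give

$$\mathbb P(M>m)\le\mathbb P\Big(Z_m\ge\frac{\beta_m}8+\frac{b_m}{8G_2}\Big)\le\delta K^{-4/\alpha}\exp\Big(-\frac{b_m}{32G_2}\Big). \tag{7}$$

Here we used $L_m-\beta_m/32\le-4L_m/\alpha$ and $L_m\ge\ln K$.

Set $T_\delta=2T_{m_0}$. Given $T\ge T_\delta$, choose $m\ge m_0$ with $2T_m\le T<4T_m$. Then $\tau\ge T$ implies $M>m$. Since $L(T)\le2L_m$, we have $b_m\ge T^\alpha L(T)^{1-\alpha}/(128\ln K)$. Substituting into (7) proves the theorem. ∎

### B.4 Proof of Theorem 3.3

**Time.** Put $W=(1024K^2)^{1/\alpha}\Delta_2^{-2}$. Since $G_2\ln K\le K^2\Delta_2^{-2\alpha}$ and $L_m\ge1$, we have $b_m/(32G_2)\ge(T_m/W)^\alpha$. By (7),

$$\mathbb E[T_M^2]\le T_{m_0}^2+4K^{-4/\alpha}\sum_{m\ge1}T_m^2e^{-(T_m/W)^\alpha}=T_{m_0}^2+O(K^{-4/\alpha}W^2).$$

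The last term is $O(\Delta_2^{-4})$. Therefore

$$\|T_M\|_2=O(H_1\bar L),\qquad \mathbb E[L_M]=O(\bar L). \tag{8}$$

The second bound uses (6) and the concavity of $L$. The first gives the claim on $\mathbb E[\tau]$.

**Cost.** Call phase $m$ *atypical* if $4Z_m\ge\beta_m$. Define

$$Y_m=(128K^2Z_m)^{1/\alpha}\,\mathbf 1\{4Z_m\ge\beta_m\},\qquad Y=\sum_{m\ge1}Y_m .$$

An atypical phase has $16Z_m\le Y_m$. So in every phase, Lemma B.2 gives

$$\Delta_i^pn_i\le5\beta_m\Delta_i^{-2\alpha}+Y_m\Delta_i^{-2\alpha}+4b_m/k_i. \tag{9}$$

All other reads of suboptimal arms come after the removal of arm 1, which happens only in atypical phases. There are at most $T_m$ such reads. By Lemma B.1 and $b_m\ge T_m^\alpha/(32K)$, their total cost is at most

$$T_m\Big(\frac{4KZ_m}{b_m}\Big)^{(1-\alpha)/\alpha}\le T_m^\alpha Y_m .$$

Rewards are reused, so $N_i$ is the largest number of reads of arm $i$ in any phase $m\le M$. We may thus take the maximum of the first term of (9) over phases and sum the remaining terms. This gives

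$$C_p\le5\beta_MG_1+4\ln K\sum_{m\le M}b_m+(G_1+T_M^\alpha)\,Y. \tag{10}$$

The first term of (10) has expectation $O(G_1\bar L)$ by (8).

The second term is $O(T_M^\alpha L_M^{1-\alpha})$. By Hölder's inequality, (8) and (1), its expectation is $O(H_1^\alpha\bar L)=O(G_1\bar L)$.

For the third term, integrating (5) gives $\mathbb E[e^{Z_m/8};\,Z_m\ge z]\le2e^{L_m-z/8}$. Since $x^{2/\alpha}=O(e^{x/8})$,

$$\mathbb E[Y_m^2]=O\big(K^{4/\alpha}e^{L_m-\beta_m/32}\big)=O\big(K^{4/\alpha}e^{-4L_m/\alpha}\big)=O\big((m+1)^{-4}\big).$$

Hence $\|Y\|_2=O(1)$. By the Cauchy–Schwarz and Jensen inequalities, the third term has expectation at most $(G_1+\|T_M\|_2^\alpha)\|Y\|_2=O(G_1\bar L)$.

This proves the bound on $\mathbb E[C_p]$. Frugality follows from Markov's inequality. ∎

## C LUCB

To see that a valid $f$ exists, take $f(t)=q\ln t+c$. By the first inequality in (5), condition (3) fails with probability at most $\sum_{m\ge1}2Km\,e^{-f(2^{m-1})/2}$. This is at most $\delta$ for large $c$.

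Below, $U_i$ denotes the current upper bound of arm $i$.

### C.1 Proof of Theorem 4.1

Let $\eta$ be one fifth of the smallest positive difference between two means. Let $\theta$ be the highest repeated mean, if there is one.

**Upper bound.** Let $T$ be large, and suppose $\tau>T$. There are at least $T/5$ decision times in $(T/2,T]$. So some ordered pair $(i,j)$ is the leader and challenger at least $T/(5K^2)$ times in this interval. At the last of those times, both arms have at least $T/(5K^2)$ samples, and hence $w_i,w_j\le\eta$.

Outside an event of probability $e^{-\Omega(T)}$, every average of at least $T/(5K^2)$ rewards is within $\eta$ of its mean. The algorithm continued, so the two averages differ by at most $w_i+w_j$. Thus $|\mu_i-\mu_j|\le4\eta$, which forces $\mu_i=\mu_j$. This settles the case of distinct means.

Otherwise $\mu_i=\mu_j\le\theta$. Each of the $r$ arms $a$ with $\mu_a>\theta$ then has $U_a\le U_j\le\theta+2\eta\le\mu_a-\eta$. Put $\varphi=f(T/2)$. For each such arm, there is therefore an $n$ with

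$$\hat\mu_{a,n}\le\mu_a-\eta-\sqrt{2\varphi/n}.$$

These $r$ events are independent. Each has probability at most

$$\sum_{n\ge1}\exp\big(-\varphi-\eta\sqrt{2\varphi}-n\eta^2/2\big)=T^{-q}e^{-\Omega(\sqrt{\ln T})}.$$

Multiplying gives the upper bound.

**Lower bound.** Fix two arms $i,j$ with mean $\theta$. Consider the following two independent events.

- Condition (3) holds for all arms with mean at most $\theta$.
- Every arm $a$ with $\mu_a>\theta$ has $X_{a,1}<\theta-\sqrt{2f(T)}$.

On their intersection, we argue by induction over the decision times $t\le T$. Each arm $a$ above $\theta$ still has one sample. Its average is below that of arm $i$, and $U_a<\theta\le\min(U_i,U_j)$. So it is neither the leader nor the challenger.

The leader thus has mean at most $\theta$, and its lower bound is at most $\theta$. The challenger's upper bound is at least $\theta$. Hence the algorithm continues. With $\Phi$ the standard normal distribution function, we obtain

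$$\mathbb P(\tau>T)\ge(1-\delta)\prod_{a:\,\mu_a>\theta}\Phi\big(\theta-\mu_a-\sqrt{2f(T)}\big)=T^{-qr}e^{-O(\sqrt{\ln T})}.$$

The claims on moments follow by integration, because $\int_2^\infty T^{-1}e^{-c\sqrt{\ln T}}\,dT<\infty$ for every $c>0$. ∎

### C.2 Proof of Theorem 4.2

Couple the instances $\lambda^\varepsilon$ by using one noise table for all of them. Let $\bar\xi_{i,n}$ be the average of the first $n$ noise values of arm $i$. Put $g=\min_ag_a$, assume $\varepsilon\le g$, and fix $\rho\in(0,1)$.

By the law of the iterated logarithm, almost surely the $\bar\xi_{i,n}$ are bounded and there are finite $n_0,t_0$ such that

- $|\bar\xi_{i,n}|<g/2$ whenever $n\ge n_0$, and
- $|\bar\xi_{i,n}|\le\rho\sqrt{2f(t)/n}$ whenever $t\ge t_0$ and $n\le t$.

Fix such a table. Constants below may depend on it, but not on $\varepsilon$.

**The leader is eventually arm 1 or 2.** The averages are bounded and $f\to\infty$. After enlarging $t_0$, we may assume that from time $t_0$ on, an arm with fewer than $n_0$ samples has a higher upper bound than any arm with at least $n_0$. Whenever LUCB continues, it pulls an arm with the highest upper bound. So by some time $t_1\ge t_0$, independent of $\varepsilon$, either it has stopped or every arm has $n_0$ samples. From then on, the leader is arm 1 or arm 2.

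**The stopping time.** Suppose LUCB continues at a time $t\ge t_1$, with leader $i$ and challenger $j$. Then

$$\varepsilon\le|\lambda^\varepsilon_i-\lambda^\varepsilon_j|\le2(w_i+w_j).$$

So one of the two pulled arms has at most $32f(t)/\varepsilon^2$ samples. Up to time $T$, this can happen at most $32Kf(T)/\varepsilon^2$ times. Hence $\tau>T$ implies $T\le64Kf(T)/\varepsilon^2+O(1)$. It follows that $\tau=O(\varepsilon^{-2}\ln(1/\varepsilon))$ and $f(\tau)\le(2q+o(1))\ln(1/\varepsilon)$.

**The bad arms.** After time $t_1$, an arm $a\ge3$ is pulled only as the challenger. Whichever of arms 1 and 2 is not the leader has upper bound at least $\theta$. A pull of $a$ therefore requires $U_a\ge\theta$, and so $(1+\rho)w_a\ge g_a$. This gives

$$N_a\le\frac{2(1+\rho)^2f(\tau)}{g_a^2}+O(1).$$

Letting $\rho\to0$ along a sequence shows that $\limsup_{\varepsilon\to0}N_a/\ln(1/\varepsilon)\le4q/g_a^2$ almost surely. The theorem follows. ∎
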